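# An Elementary Proof of the Dokka–Letchford–Mansoor Theorem on the Surrogate Dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dokka, Letchford and Mansoor showed that the surrogate dual of an integer linear program can be solved in pseudo-polynomial time, provided that only inequalities are surrogated, a certain subproblem is solvable in pseudo-polynomial time, the continuous relaxation is feasible and bounded, and a lower bound is available. Their proof rests on the equivalence of separation and optimisation. We prove the same theorem, for bounded and unbounded domains alike, using only Gaussian elimination and basic facts about linear inequalities. We also give short proofs of their hardness theorems for surrogated equations and for the group relaxation of set packing.

**Keywords:** integer programming; surrogate relaxation; method of simplices

## 1 Introduction

One way to bound the optimal value of an *integer linear program* (ILP) is to replace some of its inequalities with a single non-negative combination of them. The search for the best combination is called the *surrogate dual*. The main positive result on its complexity is Theorem 1 of Dokka, Letchford & Mansoor [8], which gives three conditions under which it can be solved in pseudo-polynomial time.

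The proof in [8] is brief because it passes the algorithmic work to the equivalence of separation and optimisation [15, 16]. The difficulty lies in that result: the theorem itself implies a reduction of separation to optimisation, as we show at the end of Section 3. Our aim is to simplify the whole argument, including this part. The contributions are as follows:

- We prove Theorem 1 of [8] under its original three assumptions. The core is a single loop, in which each pass either increases a determinant or lowers a dimension. The proof uses no ellipsoids, finite-precision error analysis, Diophantine approximation or integer hulls, and it calls no algorithm for linear programming (LP).
- We give short proofs of the other two theorems of [8]. For the group relaxation of set packing, we obtain strong $\mathcal{NP}$-hardness even with unit profits.

Section 2 covers earlier work, and Section 3 contains the main proof. Sections 4 and 5 treat the hardness theorems, and Section 6 concludes.

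We write $\|v\|_1=\sum_i|v_i|$, "size" for encoding length, and $\mathbf 1$ for the all-ones vector. The main proof quotes only the following textbook facts (see [18]).

- **Farkas.** If $g^Tr\le0$ whenever $Gr\le0$, then $g=G^T\pi$ for some $\pi\ge0$. Consequently, a feasible and bounded LP has a feasible dual.
- **Carathéodory.** A non-negative combination of vectors in $\mathbb R^p$ is a non-negative combination of at most $p$ of them.
- **Cramer.** Let $P=\{z\in\mathbb R^p_+:Bz\le g\}$ be non-empty, where $B$ and $g$ have integer entries of absolute value at most $\Delta$, and $\Delta\ge1$. Then $P$ has a vertex, and each vertex is an integral vector with entries at most $(p\Delta)^p$, divided by a positive integer. If $g=0$, then the cone $P$ is generated by integral vectors with entries at most $(p\Delta)^p$.
- **Gauss.** Rational linear equations can be solved in polynomial time. Hence matrix inverses, and orthogonal projections onto kernels, can be computed in polynomial time.

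## 2 Literature Review

### 2.1 Surrogate relaxation

We consider ILPs with integral data, written as
$$\max\{c^Tx:\ Ax\le b,\ x\in\mathcal X\},\qquad \mathcal X=\{x\in\mathbb Z^n_+:Dx\le e\},\tag{1}$$
where $A$ has $m$ rows. Each $\mu\in\mathbb R^m_+$ gives the upper bound
$$U(\mu)=\sup\{c^Tx:\ \mu^TAx\le\mu^Tb,\ x\in\mathcal X\}.\tag{2}$$
The surrogate dual asks for a minimiser of $U$ [11, 14].

Boros [3] reduced the surrogate dual of a 0-1 program to polynomially many knapsack problems. The extension to general $\mathcal X$ is in [8]. From that paper we keep the description of the level sets of $U$ by linear inequalities, and the binary search over levels.

### 2.2 Linear inequalities given by an oracle

Grötschel, Lovász & Schrijver [15, 16] solve implicitly given LPs by the ellipsoid method (see also [17]). For polyhedra that are not full-dimensional, they add simultaneous Diophantine approximation [16]. Dadush, Végh & Zambelli [7] avoid the latter for oracles that return rows of a fixed system. They compute approximate Farkas certificates, turn some oracle inequalities into equations, and recurse. Rescaling algorithms for the oracle setting appear in [5, 6].

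Our matrix update is a form of the *method of simplices* of Yamnitsky & Levin [19]. Bartels [1] showed that this method can need exponential space in exact arithmetic, and obtained polynomial central-cut and shallow-cut versions by rounding. We also borrow from Chubanov [4] the idea of projecting onto a subspace and fixing a variable at zero once it is known to be small.

What we add is a way to control both the size of the numbers and the loss of dimension in one loop. We round the coordinates of each cut upwards to small integers, with one unit to spare. Either the spare unit keeps a whole cube on the correct side of the rounded cut, or the original cut yields an exact equation.

### 2.3 Group relaxation

Gomory's *group relaxation* [13] starts from an optimal basis of the continuous relaxation, and removes the sign restrictions on the basic variables from the ILP. It is shown in [8], using one triangle per constraint and large auxiliary profits, that this relaxation is strongly $\mathcal{NP}$-hard for set packing.

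## 3 Surrogating Inequalities

For $\theta\in\mathbb Z$, let $\mathcal X_\theta=\{x\in\mathcal X:c^Tx\ge\theta+1\}$. By (2), we have $U(\mu)\le\theta$ exactly when
$$(Ax-b)^T\mu>0\qquad(\forall x\in\mathcal X_\theta).\tag{3}$$
Although these inequalities are strict, their solution set need not have an interior point.

**Example 1:** Maximise $(x_1-x_2)+(x_3-x_4)$ over $\mathcal X=\mathbb Z^4_+$, and surrogate the constraints $x_1-x_2\le0$ and $x_3-x_4\le0$. Then $U(\mu)=0$ if $\mu_1=\mu_2>0$, and $U(\mu)=\infty$ otherwise. □

Approximate multipliers are therefore not enough. Our first step towards exact ones is a lemma that will replace (3) with a finite system. The argument is classical (compare [10] and [18], Chapter 17).

**Lemma 1** *Let $Z=\{x\in\mathbb Z^n_+:Gx\le h\}$ be non-empty, where $G$ and $h$ have integer entries of absolute value at most a positive integer $\Delta$. Put $\Gamma=((n+1)\Delta)^{n+1}$ and $\rho=n(n+1)\Gamma$. If $v\in\mathbb Z^n$ and $v^Tx$ is bounded below on $Z$, then some minimiser satisfies $\|x\|_1\le\rho$.*

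**Proof.** The objective takes integer values, so minimisers exist. Let $x$ be one with least $\|x\|_1$. The point $(x,1)$ lies in the cone $\{(x',s)\ge0:Gx'\le sh\}$. By Cramer and Carathéodory, $(x,1)=\sum_j\gamma_jw_j$ with at most $n+1$ terms, where $\gamma_j\ge0$ and the $w_j$ are non-zero integral vectors in the cone with entries at most $\Gamma$.

Suppose that some $\gamma_j>1$. Comparing last coordinates shows that $w_j=(r,0)$ for some $r$. Both $x+r$ and $x-r$ then lie in $Z$, so $v^Tr=0$, and $x-r$ is a minimiser of smaller norm. Hence all $\gamma_j\le1$, which gives $\|x\|_1\le\rho$. □

Next, let $d\ge2$ and $R\ge1$ be integers, let $H$ be an integral matrix with $d$ columns, and let $Y$ be a set of vectors $y\in\mathbb Z^d$ with $\|y\|_1\le R$. Consider the system
$$Hz=0,\qquad z\ge0,\qquad y^Tz>0\quad(\forall y\in Y).\tag{4}$$
An *oracle* for (4) takes a rational $z\ge0$ with $Hz=0$. It either confirms that $z$ solves (4), or returns some $y\in Y$ with $y^Tz\le0$.

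**Proposition 1** *There is an algorithm that, given $H$, $R$ and an oracle, either finds a solution of (4) or reports failure. Apart from the work done inside the oracle, it takes time polynomial in $d$, size($H$) and $\log R$. It does not fail if (4) has a non-zero integral solution $z^*$ with $\|z^*\|_1\le R$.*

**Proof.** Put
$$\varepsilon=\frac1{4d^5},\qquad K=2d^2R^2,\qquad W=KR+d.$$
We maintain a subspace $E$, initially $\ker H$, and a $d\times d$ matrix $F$ with rows $f_1,\dots,f_d$, initially the identity. Perform the following pass $d+1+4d^6\lceil\log_2W\rceil$ times, and report failure if no solution is found.

1. Let $\Pi$ be the orthogonal projection onto $E$, and let $z=\Pi F^{-1}\mathbf 1$. If some $z_j<0$, let $y$ be the $j$th unit vector. Otherwise call the oracle, and either stop with the solution $z$ or obtain $y\in Y$.
2. Write $\Pi y=\sum_i\lambda_if_i$. Choose $k$ with $\lambda_k$ largest, and let $t=-\sum_{i\ne k}\lambda_i$.
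3. If $t<1/R$, replace $E$ with $\{u\in E:y^Tu=0\}$.
4. If $t\ge1/R$, let $a_i=\lceil2d\lambda_i/t\rceil+1$ for all $i$, and simultaneously replace
$$f_i\leftarrow(1-\varepsilon a_i)f_i\quad(i\ne k),\qquad f_k\leftarrow f_k+\varepsilon\sum_{i\ne k}a_if_i.\tag{5}$$

*The determinant grows and the numbers stay short.* We have $\lambda_k-t=\sum_i\lambda_i=y^T\Pi F^{-1}\mathbf 1=y^Tz\le0$. Therefore
$$\lambda_i\le t\qquad(i=1,\dots,d).\tag{6}$$
For $i\ne k$, this also gives $\lambda_i=-t-\sum_{j\ne i,k}\lambda_j\ge-(d-1)t$. In step 4, it follows that
$$a_k\le2d^2,\qquad |a_i|\le2d^2\quad(i\ne k),\qquad \sum_{i\ne k}a_i\le-2d+2(d-1)=-2.$$
The update (5) multiplies $\det F$ by $\prod_{i\ne k}(1-\varepsilon a_i)$. Since $\ln(1-s)\ge-s-s^2$ for $|s|\le1/2$, it increases $\ln\det F$ by at least $2\varepsilon-4d^5\varepsilon^2=\varepsilon$. In particular, $F$ stays invertible.

The update multiplies $F$ by a matrix whose entries are integer multiples of $\varepsilon$ in $[-2,2]$. After $s$ updates, $\varepsilon^{-s}F$ is thus integral, with entries of absolute value at most $(2d/\varepsilon)^s$. The subspace $E$ is defined by $H$ and at most one vector $y$ per pass. The time bound now follows from Gauss, whether or not $z^*$ exists.

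*A cube survives.* Suppose that $z^*$ exists, and let $Q=Kz^*+[0,1]^d$. We claim that, at all times,
$$z^*\in E,\qquad \sum_if_i=\mathbf 1,\qquad Fu\ge0\quad(\forall u\in Q).\tag{7}$$
This holds initially. Assume it holds at the start of a pass. Then $Fz^*\ge0$, because $Kz^*\in Q$. Also, $y^Tz^*$ is a non-negative integer for either kind of $y$ in step 1.

If step 3 applies, then (6) and (7) give
$$y^Tz^*=(\Pi y)^Tz^*=\sum_i\lambda_if_i^Tz^*\le t\,\|z^*\|_1<1.$$
So $y^Tz^*=0$, and $z^*$ stays in $E$. It also follows that $y\notin Y$, so $y$ is a unit vector with $y^Tz<0$. As $z$ was in $E$, the dimension of $E$ falls.

If step 4 applies, the sum of the rows is unchanged, and each row other than $f_k$ is multiplied by a positive number. The new $k$th row is $(1-\varepsilon a_k)f_k+\varepsilon\sum_ia_if_i$, where $1-\varepsilon a_k>0$. For $u=Kz^*+q\in Q$, we have $y^T\Pi u\ge y^T\Pi q\ge-\|y\|_2\|q\|_2\ge-dR$, and $\mathbf 1^Tu\ge K$. Hence
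$$\sum_ia_if_i^Tu\ \ge\ \sum_i\Big(\frac{2d\lambda_i}{t}+1\Big)f_i^Tu\ =\ \frac{2d}{t}\,y^T\Pi u+\mathbf 1^Tu\ \ge\ -2d^2R^2+K\ =\ 0.$$
This proves (7).

*Counting the passes.* By (7), for $u\in Q$ the vector $Fu$ is non-negative, and its entries sum to $\mathbf 1^Tu\le W$. Thus $F$ maps a cube of volume 1 into $[0,W]^d$, and $\det F\le W^d$. Step 4 therefore applies at most $4d^6\ln W$ times. Step 3 applies at most $d$ times. So some pass stops with a solution. □

We can now prove the main theorem.

**Theorem 1** ([8], Theorem 1) *Suppose that the ILP (1) satisfies the following assumptions.*

1. *For all $\theta\in\mathbb Z$ and $v\in\mathbb Q^n$, the problem $\min\{v^Tx:x\in\mathcal X,\ c^Tx\ge\theta\}$ is solvable in time polynomial in $n$, size($D$), size($e$), size($\theta$), size($v$) and $\|c\|_1$.*
2. *Its continuous relaxation has a finite optimum.*
3. *A lower bound $L$ on its optimal value, of size polynomial in that of the input, is computable in polynomial time.*

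*Then a minimiser of $U$ over $\mathbb R^m_+$, and the minimum value, can be computed in time polynomial in $n$, size($A$), size($b$), size($D$), size($e$) and $\|c\|_1$.*

**Proof.** Fix $\theta\in\mathbb Z$. We first show how to find $\mu\ge0$ satisfying (3), or decide that there is none. Assumption 1 lets us test whether $\mathcal X_\theta$ is empty, in which case any $\mu$ will do.

Otherwise, write $\mathcal X_\theta=\{x\in\mathbb Z^n:Gx\le h\}$, where the rows of $G$ are those of $D$, $-c^T$ and $-I$. Let $\Delta$ be the largest absolute value of an entry of $A$, $b$, $G$ or $h$, and take $\rho$ from Lemma 1. We apply Proposition 1 to the following system in $z=(\mu,\pi)$:
$$A^T\mu+G^T\pi=0,\qquad\mu,\pi\ge0,\qquad(Ax-b)^T\mu>0\quad(\forall x\in\mathcal X_\theta:\|x\|_1\le\rho).\tag{8}$$
Its coefficients have absolute value at most $\Delta(\rho+1)$. We let $d$ be its number of variables, and take $R=d\,(d\Delta(\rho+1))^d$.

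*The oracle.* Given a rational $(\mu,\pi)\ge0$ satisfying the equations in (8), scale it to be integral and put $v=A^T\mu$. On $\mathcal X_\theta$ we have $v^Tx=-\pi^TGx\ge-\pi^Th$. By Lemma 1, $v^Tx$ has a minimiser $x^\circ$ with $\|x^\circ\|_1\le\rho$. Use assumption 1 to find a minimiser $\bar x$ of $(\rho+1)v^Tx+\mathbf 1^Tx$ over $\mathcal X_\theta$. Then
$$0\le(\rho+1)(v^T\bar x-v^Tx^\circ)\le\|x^\circ\|_1-\|\bar x\|_1\le\rho.$$
By integrality, $\bar x$ also minimises $v^Tx$, and $\|\bar x\|_1\le\rho$. If $(A\bar x-b)^T\mu\le0$, the oracle returns $y=(A\bar x-b,0)$. Otherwise $\mu$ satisfies all of (3), and the oracle confirms the point.

*A small solution.* Suppose that some $\mu\ge0$ satisfies (3). If $r$ is integral and $Gr\le0$, then $\mathcal X_\theta$ is closed under adding $r$, so (3) forces $\mu^TAr\ge0$. Such vectors generate the cone $\{r:Gr\le0\}$, so Farkas supplies a $\pi$ for which $(\mu,\pi)$ solves (8).

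The system (8) is finite and homogeneous, so it stays feasible when each "$>0$" is changed to "$\ge1$". By Cramer, a positive multiple of a vertex of the resulting polyhedron is an integral solution $z^*$ with $\|z^*\|_1\le R$. Lemma 1 with $v=0$ shows that (8) has at least one strict inequality, so $z^*\ne0$.

The algorithm of Proposition 1 thus finds a vector satisfying (3) whenever there is one, and otherwise reports failure. The total time is polynomial in size($\theta$) and the parameters in the theorem.

*The search over $\theta$.* By assumption 2, the dual polyhedron $\{(\mu,\sigma)\ge0:A^T\mu+D^T\sigma\ge c\}$ is non-empty. Let $(\mu,\sigma)$ be a vertex. Every $x$ feasible in (2) satisfies
$$c^Tx\le\mu^TAx+\sigma^TDx\le b^T\mu+e^T\sigma.$$
By Cramer, the right-hand side is at most $M=(p\Delta_0)^{p+1}$, where $p$ is the number of dual variables and $\Delta_0\ge1$ bounds the absolute values of the data in (1). The vertex itself need not be computed. The minimum of $U$ is therefore an integer in $[L,M]$. Since $L$ and $M$ have polynomial size, binary search on $\theta$ finds this minimum, and a vector attaining it, within the stated time. □

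We remark that any proof of Theorem 1 must reduce separation to optimisation. Suppose that we can optimise linear functions in polynomial time over $Z=\{x\in\{0,1\}^n:Dx\le e\}$, and let $\hat x$ be a rational point. Take
$$\mathcal X=\{(x,x_0)\in\mathbb Z^{n+1}_+:\ Dx\le x_0e,\ x\le x_0\mathbf 1,\ x_0\le1\}=(Z\times\{1\})\cup\{0\}.$$
Maximise $x_0$, and surrogate the inequalities $\pm(x-x_0\hat x)\le0$, scaled to be integral, with multipliers $\mu^\pm$. All three assumptions hold, with $L=0$. Moreover, $U(\mu)=0$ exactly when $(\mu^+-\mu^-)^T(x-\hat x)>0$ for all $x\in Z$. So Theorem 1 solves the separation problem for the convex hull of $Z$ in polynomial time.

## 4 Surrogating Equations

Now replace $Ax\le b$ with $Ax=b$ in (1), make the same change in (2), and let $\mu$ range over $\mathbb R^m$. The *level set problem* asks, for a given $\theta\in\mathbb Z$, whether $U(\mu)>\theta$ for all $\mu$. The next theorem is derived in [8] from the aggregation theorem of Glover & Woolsey [12]. A generic multiplier is enough.

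**Theorem 2** ([8], Theorem 2) *For surrogated equations, computing $\min_\mu U(\mu)$ is strongly $\mathcal{NP}$-hard, and the level set problem is strongly $\mathcal{NP}$-complete.*

**Proof.** A point $x\in\mathcal X$ with $Ax\ne b$ satisfies the surrogate equation only when $\mu$ lies on the hyperplane $(Ax-b)^T\mu=0$. Countably many hyperplanes cannot cover $\mathbb R^m$. Hence some $\mu$ excludes all such points, and $\min_\mu U(\mu)$ is the optimal value of the ILP.

The level set problem thus asks whether the ILP has a solution of value at least $\theta+1$. This question is in $\mathcal{NP}$ by Lemma 1 with $v=0$. For hardness, write the maximum independent set problem [9] in binary variables, with one equation $x_i+x_j+s_{ij}=1$ for each edge $\{i,j\}$. □

## 5 Group Relaxation

A *set packing* ILP maximises a positive linear function of $x\in\mathbb Z^n_+$ subject to $Ax\le\mathbf 1$, where $A$ is a 0-1 matrix. We keep the triangles used in [8], but replace the large profits with a parity count. The count is the one used by Berlekamp, McEliece & van Tilborg [2] for decoding linear codes.

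**Theorem 3** (compare [8], Theorem 3) *The group relaxation of a set packing ILP is strongly $\mathcal{NP}$-hard, even if all profits are 1 and each variable occurs in at most three packing constraints.*

**Proof.** Given triples $T_1,\dots,T_n\subseteq\{1,\dots,m\}$, it is $\mathcal{NP}$-complete to decide whether some of them partition $\{1,\dots,m\}$ [9]. Take variables $x\in\mathbb Z^n_+$ and $y,y',y''\in\mathbb Z^m_+$, and maximise their sum subject to
$$\sum_{j:\,i\in T_j}x_j+y_i+y_i'\le1,\qquad y_i+y_i''\le1,\qquad y_i'+y_i''\le1\qquad(i=1,\dots,m).$$
Let $s_i$ be the total slack in the three constraints for $i$. Then
$$\sum_{j:\,i\in T_j}x_j+s_i=3-2(y_i+y_i'+y_i'').\tag{9}$$
Summing over $i$ shows that the objective equals $(3m-\|x\|_1-\|s\|_1)/2$. The unique LP optimum therefore has $x=0$, $s=0$ and $y=y'=y''=\frac12\mathbf 1$. Its $3m$ positive variables form the basis, so the group relaxation drops only the signs of $y,y',y''$.

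In the group relaxation, the left-hand side of (9) is non-negative and odd. Hence $3\|x\|_1+\|s\|_1\ge m$, and the objective is at most $4m/3$. Equality requires that $s=0$ and that each left-hand side is 1, so that $x$ describes a partition. Conversely, a partition attains $4m/3$ with $y=y'=0$ and $y''=\mathbf 1$. □

## 6 Final Remark

The proof of Theorem 1 gains simplicity at the cost of speed. Proposition 1 makes $O(d^6\log(dR))$ oracle calls, a much larger power of the dimension than in [7] or [16]. We chose the step length $\varepsilon$ to make the estimates easy to check. It would be interesting to know whether longer steps admit an equally short analysis.

## References

[1] S.G. Bartels (1995) The complexity of Yamnitsky and Levin's simplices algorithm. *Technical Report 478-1995*, Technische Universität Berlin.

[2] E.R. Berlekamp, R.J. McEliece & H.C.A. van Tilborg (1978) On the inherent intractability of certain coding problems. *IEEE Trans. Inf. Th.*, 24, 384–386.

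[3] E. Boros (1986) On the complexity of the surrogate dual of 0–1 programming. *Zeit. Oper. Res.*, 30, A145–A153.

[4] S. Chubanov (2015) A polynomial projection algorithm for linear feasibility problems. *Math. Program.*, 153, 687–713.

[5] S. Chubanov (2017) A polynomial algorithm for linear feasibility problems given by separation oracles. Preprint, *Optimization Online*.

[6] D. Dadush, L.A. Végh & G. Zambelli (2020) Rescaling algorithms for conic feasibility. *Math. Oper. Res.*, 45, 732–754.

[7] D. Dadush, L.A. Végh & G. Zambelli (2026) On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820. Preliminary version in *Proc. SODA 2022*.

[8] T. Dokka, A.N. Letchford & M.H. Mansoor (2021) On the complexity of surrogate and group relaxation for integer linear programs. *Oper. Res. Lett.*, 49, 530–534.

[9] M.R. Garey & D.S. Johnson (1979) *Computers and Intractability*. New York: Freeman.

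[10] J. von zur Gathen & M. Sieveking (1978) A bound on solutions of linear integer equalities and inequalities. *Proc. Amer. Math. Soc.*, 72, 155–158.

[11] F. Glover (1975) Surrogate constraint duality in mathematical programming. *Oper. Res.*, 23, 434–451.

[12] F. Glover & R. Woolsey (1972) Aggregating Diophantine equations. *Zeit. Oper. Res.*, 16, 1–10.

[13] R.E. Gomory (1969) Some polyhedra related to combinatorial problems. *Lin. Alg. Appl.*, 2, 451–558.

[14] H.J. Greenberg & W.P. Pierskalla (1970) Surrogate mathematical programming. *Oper. Res.*, 18, 924–939.

[15] M. Grötschel, L. Lovász & A. Schrijver (1981) The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 169–197.

[16] M. Grötschel, L. Lovász & A. Schrijver (1988) *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

[17] R.M. Karp & C.H. Papadimitriou (1982) On linear characterizations of combinatorial optimization problems. *SIAM J. Comput.*, 11, 620–632.

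[18] A. Schrijver (1986) *Theory of Linear and Integer Programming*. Chichester: Wiley.

[19] B. Yamnitsky & L.A. Levin (1982) An old linear programming algorithm runs in polynomial time. In *Proc. 23rd IEEE Symposium on Foundations of Computer Science*, pp. 327–328.
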